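# On stability of parametric vector optimization problems without uniform weak sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vector optimization problems with a Lipschitz objective, Lipschitz moving feasible sets and the domination property. Bednarczuk proved that their solution sets are Lipschitz when a single weak sharpness constant $\tau$ serves all efficient points and all parameters. We relax both kinds of uniformity. Sharpness at each efficient point is replaced by two weaker conditions, which hold for all bounded piecewise linear problems with a polyhedral cone, and their constants need only satisfy an integrability condition in the parameter. Under endpoint assumptions implied by compactness of the feasible sets, we obtain an integral bound for the Hausdorff displacement of the set of feasible points with values in the closure of the efficient set. If $\tau$ varies and $\tau^{-2}$ is integrable, the bound holds for the solution sets themselves, and it improves when the objective space has an inner product. The bound is attained, and the exponent 2 cannot be lowered. We also give a Hölder version with optimal exponents.

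**Keywords:** vector optimization, weak sharp solutions, strict efficiency, Lipschitz and Hölder stability.

## 1. Introduction

Throughout, $X$, $Y$ and $U$ are real normed spaces, $Y$ is ordered by a closed convex pointed cone $\mathcal K$, and $f:X\to Y$ is Lipschitz with constant $L_f>0$. A nonempty set $A\subset X$ determines the problem

$$(VOP)\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A .$$

Its efficient set is $E=\{\alpha\in Y: f(A)\cap(\alpha-\mathcal K)=\{\alpha\}\}$ and its solution set is $S=A\cap f^{-1}(E)$. We write $S_\alpha=A\cap f^{-1}(\alpha)$. The *domination property* (DP) is the inclusion $f(A)\subset E+\mathcal K$. The excess of $P$ over $Q$ is $e(P,Q)=\sup_{x\in P}d(x,Q)$, and $h(P,Q)=\max\{e(P,Q),e(Q,P)\}$ is the Hausdorff distance.

For nonempty feasible sets $A(u)$, $u\in\Omega\subset U$, we write $(VOP)_u$, $E(u)$, $S(u)$, and so on. Every parametric family in this paper is assumed to satisfy

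**(A1)** $h(A(u),A(v))\le L_c\|u-v\|$ for $u,v\in\Omega$, where $L_c>0$,

**(A2)** (DP) holds for $(VOP)_u$, $u\in\Omega$.

Weak sharp minima of scalar problems were studied by Burke and Ferris (1993). For quantitative stability of vector problems see, e.g., Bednarczuk (2002, 2004, 2007b); Hu and Xue (2016); and, for ideal solutions, Uderzo (2023). Call (VOP) *uniformly sharp* with constant $\tau>0$ if

$$d(f(x)-\alpha,-\mathcal K)\ge\tau\, d(x,S_\alpha)\quad\text{for all } x\in A,\ \alpha\in E. \tag{1}$$

Theorem 3 of Bednarczuk (2007a) states that, if (1) holds with the same $\tau$ for all parameters in a ball, then on the concentric ball of half the radius

$$h(S(u),S(v))\le L_c\Big(1+\frac{2L_f}{\tau}+\frac{2L_f^2}{\tau^2}\Big)\|u-v\|. \tag{2}$$

For efficient sets, a closely related result is Proposition 4.13 of Guigue (2011). It gives a Lipschitz estimate on the class of compact subsets of $R^m$ whose efficient points all remain efficient for one fixed dilation of the cone.

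Both results require uniformity over the efficient points and over the perturbed problems. The first requirement already fails for simple piecewise linear problems (Example 1). The second excludes every family in which sharpness degenerates.

Our purpose is to relax both requirements. Put $\hat S=A\cap f^{-1}(\operatorname{cl}E)$. The main result, Theorem 2, gives

$$h(\hat S(u),\hat S(v))\le L_c\int_{[u,v]}\big(1+2L_f\,\sigma(t)(1+\lambda(t))\big)\,dt. \tag{3}$$

Here $\lambda(t)$ and $\sigma(t)$ are the constants in two conditions weaker than (1). These conditions are needed only for almost every $t$, with $\lambda$ and $\sigma(1+\lambda)$ integrable. At the endpoints, compactness of $A(u)$ and $A(v)$ suffices.

Theorem 3 deduces an integral form of (2) for $S$ itself when $\tau^{-2}$ is integrable. It also removes the term $2L_f/\tau$ when $Y$ is an inner product space. Theorem 4 gives Hölder estimates when the two conditions hold only on nets of parameters, with constants that may blow up as the nets become finer. We know of no earlier estimates for solution sets under such nonuniform assumptions.

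Section 2 introduces the two conditions and shows that each characterizes a stability property in the finite-dimensional compact case with linear surjective $f$. Section 3 contains the stability theorems. Section 4 shows that (2) and (3) are attained and that the exponents are optimal.

## 2. Global near strictness and weak sharpness

Put $\rho(y)=d(y,-\mathcal K)$. This function is sublinear, $\rho(y)\le\|y\|$, and $\rho(y)=0$ exactly when $y\in-\mathcal K$. Suppose $E\ne\emptyset$. For $\alpha,\eta\in E$ and $\varepsilon>0$ let

$$C(\eta,\varepsilon)=\{y\in f(A):\rho(y-\eta)<\varepsilon\},\qquad r(\alpha,\varepsilon)=\inf_{\eta\in E}\ \sup_{y\in C(\eta,\varepsilon)}\|y-\alpha\|.$$

**DEFINITION 1** *The set $E$ is* regular *if $r(\alpha,\varepsilon)\to0$ as $\varepsilon\to0^+$ for each $\alpha\in E$. It is* nearly strict *with constant $\lambda\ge0$ and exponent $p\in(0,1]$ if*

$$r(\alpha,\varepsilon)\le\lambda\varepsilon^p\quad\text{for all }\alpha\in E,\ \varepsilon>0.$$

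Strict efficiency (Bednarczuk, 2004) controls the section $C(\alpha,\varepsilon)$ itself. Definition 1 allows $\alpha$ to use the section of a neighbouring efficient point, chosen anew for each $\varepsilon$.

**DEFINITION 2** *The set $\hat S=A\cap f^{-1}(\operatorname{cl}E)$ is* weak sharp *with constant $\sigma\ge0$ and exponent $q\in(0,1]$ if*

$$d(x,\hat S)\le\sigma\, d(f(x),E)^q\quad\text{for all }x\in A.$$

An exponent that is not mentioned equals 1. With $S$ in place of $\hat S$ and $q=1$, this is Definition 3 of Bednarczuk (2007a); a local version is used by Bao and Cao (2026). If that stronger condition holds, or if $E$ is closed, then $S\subset\hat S\subset\operatorname{cl}S$. In these cases Hausdorff estimates for $\hat S$ and for $S$ coincide.

The first proposition is essentially Propositions 2 and 4 of Bednarczuk (2007a).

**PROPOSITION 1** *If (VOP) is uniformly sharp with constant $\tau$, then*

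$$\|y-\alpha\|\le\frac{L_f}{\tau}\rho(y-\alpha)\quad\text{for } y\in f(A),\ \alpha\in E. \tag{4}$$

*Moreover, $E$ is nearly strict with constant $L_f/\tau$, and $\hat S$ is weak sharp with constant $1/\tau$.*

*Proof.* Inequality (4) follows from (1) and $\|f(x)-\alpha\|\le L_fd(x,S_\alpha)$. Choosing $\eta=\alpha$ gives near strictness. Finally, $\tau d(x,\hat S)\le\tau d(x,S_\alpha)\le\|f(x)-\alpha\|$ for every $\alpha\in E$. ■

**EXAMPLE 1** Let $X=Y=R^2$ with the maximum norm, $\mathcal K=R^2_+$ and $f(x)=x$. For $u\in[0,1]$ put $z_u=(-1,-1-u)$ and

$$A(u)=\{z_u\}\cup\{(s,-s):0\le s\le3\}.$$

Then $E(u)=\{z_u\}\cup\{(s,-s):1+u<s\le3\}$. For $\alpha=(s,-s)\in E(u)$ we have $\rho(z_u-\alpha)=s-1-u$ and $\|z_u-\alpha\|\ge2$. Hence no problem of the family is uniformly sharp.

For $\varepsilon\le1$, the choice $\eta=(s',-s')$ with $s'=\max\{s,1+u+\varepsilon\}$ gives $r(\alpha,\varepsilon)\le2\varepsilon$. Also $r(z_u,\varepsilon)=0$. Since $A(u)$ has diameter 4, Definitions 1 and 2 hold for all $u$ with $\lambda=4$ and $\sigma=1$.

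**PROPOSITION 2**

(i) *If $A$ is compact, then (DP) holds and $E$ is regular.*

(ii) *Let $X,Y$ be finite-dimensional, let $\mathcal K$ be polyhedral, and let $A$ be a finite union of polytopes on each of which $f$ is affine. Then $E$ is nearly strict and $\hat S$ is weak sharp.*

*Proof.* (i) Property (DP) is classical (see Luc, 1989): by Zorn's lemma, each nonempty compact set $f(A)\cap(y-\mathcal K)$ has a minimal element. If $\alpha\in E$, $y_k\in f(A)$ and $\rho(y_k-\alpha)\to0$, then every cluster point of $(y_k)$ lies in $f(A)\cap(\alpha-\mathcal K)=\{\alpha\}$. Regularity follows with $\eta=\alpha$.

(ii) The assertion does not depend on the norms, so we use maximum norms. Consider the bounded functions

$$R(\varepsilon)=\sup_{\alpha\in E}r(\alpha,\varepsilon),\qquad Q(\varepsilon)=\sup\{d(x,\hat S):x\in A,\ d(f(x),E)\le\varepsilon\}.$$

The functions $r(\cdot,\varepsilon)$ are 1-Lipschitz and tend pointwise to 0 on the totally bounded set $E$. Thus $R(0^+)=0$. Compactness of $A$ gives $Q(0^+)=0$.

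A set defined from finitely many affine inequalities by logical connectives and real quantifiers is a finite Boolean combination of half-spaces (see van den Dries, 1998, Chapter 1). The graphs of $R$ and $Q$ are defined in this way, so both functions are affine on some interval $(0,\varepsilon_0)$. They vanish at $0^+$ and are bounded. Hence $R(\varepsilon)/\varepsilon$ and $Q(\varepsilon)/\varepsilon$ are bounded on $(0,\infty)$. ■

In particular, (ii) covers bounded mixed-integer linear multicriteria problems.

We next compare $A$ with a second nonempty feasible set $A'$, whose associated sets carry primes. The passage from $A$ to $A'$ and back is taken from the proof of Theorem 1 in Bednarczuk (2007a).

**PROPOSITION 3** *Let both problems have (DP) and let $h(A,A')\le\delta<\infty$. Put $\Delta=L_f\delta+e(E,E')$.*

(i) *For $\alpha\in E$ and $\varepsilon>2L_f\delta$ we have $d(\alpha,E')\le\varepsilon/2+r(\alpha,\varepsilon)$. In particular, if $E$ is nearly strict with constant $\lambda$ and exponent $p$, then*

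$$e(E,E')\le L_f\delta+\lambda(2L_f\delta)^p.$$

(ii) *If $\hat S'$ is weak sharp with constant $\sigma$ and exponent $q$, then*

$$e(\hat S,\hat S')\le\delta+\sigma\Delta^q.$$

(iii) *If the second problem is uniformly sharp with constant $\tau$, then*

$$\|y-f(x)\|\le(1+L_f/\tau)\Delta\quad\text{for } x\in\hat S,\ y\in f(A)\cap(f(x)-\mathcal K).$$

*Proof.* Note that $h(f(A),f(A'))\le L_f\delta$.

(i) Let $\eta\in E$. Choose successively $y'\in f(A')$ with $\|y'-\eta\|<\varepsilon/2$, a point $\eta'\in E'\cap(y'-\mathcal K)$, and $y\in f(A)$ with $\|y-\eta'\|<\varepsilon/2$. By sublinearity of $\rho$, $y\in C(\eta,\varepsilon)$. Also $d(\alpha,E')\le\varepsilon/2+\|y-\alpha\|$. Bound the last norm by the supremum over $C(\eta,\varepsilon)$ and take the infimum over $\eta$. The second assertion follows as $\varepsilon\downarrow2L_f\delta$.

(ii) Let $x\in\hat S$ and $\delta'>\delta$. Choose $z\in A'$ with $\|x-z\|<\delta'$. Since $f(x)\in\operatorname{cl}E$, we have $d(f(z),E')\le L_f\delta'+e(E,E')$. Apply weak sharpness at $z$ and let $\delta'\downarrow\delta$.

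(iii) For $\varepsilon>\Delta$ there are $\alpha'\in E'$ and $y'\in f(A')$ with $\|\alpha'-f(x)\|+\|y'-y\|<\varepsilon$. Then $\rho(y'-\alpha')<\varepsilon$, and (4) yields $\|y-f(x)\|\le\varepsilon+L_f\varepsilon/\tau$. ■

If all perturbations of $A$ are allowed, neither of our two conditions can be weakened.

**PROPOSITION 4** *Let $X,Y$ be finite-dimensional, $f$ linear and onto, and $A$ compact. Let $A'$ range over all nonempty compact subsets of $X$.*

(i) *$E$ is nearly strict if and only if there is $\ell\ge0$ such that $e(E,E')\le\ell\,h(A,A')$ for all $A'$.*

(ii) *$\hat S$ is weak sharp if and only if there is $\ell\ge0$ such that $e(\hat S',\hat S)\le\ell\,(h(A,A')+e(E',E))$ for all $A'$.*

*Proof.* The "only if" parts follow from Propositions 2(i) and 3. For the converses, fix $M>0$ such that each $y\in Y$ has a preimage of norm at most $M\|y\|$.

(i) Let $\alpha\in E$, $\varepsilon>0$ and $0<R<r(\alpha,\varepsilon)$. Define the compact sets

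$$P=\{x\in A:\|f(x)-\alpha\|\ge R\},\qquad P'=P+M\varepsilon\bar B_X,\qquad A'=A\cup P',$$

where $\bar B_X$ is the closed unit ball. Then $h(A,A')\le M\varepsilon$.

We claim that $E'\subset f(P')$. Suppose $\eta\in E'\setminus f(P')$. Then $\eta\in f(A)\subset f(A')$, so $\eta\in E$. As $r(\alpha,\varepsilon)>R$, some $x\in P$ satisfies $\rho(f(x)-\eta)<\varepsilon$. Thus $f(x)+y\in\eta-\mathcal K$ for some $y$ with $\|y\|<\varepsilon$. The point $f(x)+y$ belongs to $f(P')$, and it equals $\eta$ because $\eta\in E'$. This contradiction proves the claim.

Consequently $R-L_fM\varepsilon\le d(\alpha,E')\le\ell M\varepsilon$. So $E$ is nearly strict with constant $(\ell+L_f)M$.

(ii) Given $x\in A$ and $\alpha\in E$, choose $x'$ with $f(x')=\alpha$ and $\|x-x'\|\le M\|f(x)-\alpha\|$. For $A'=A\cup\{x'\}$ we have $E'=E$ and $x'\in\hat S'$. Hence $d(x,\hat S)\le(1+\ell)M\|f(x)-\alpha\|$. ■

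## 3. Continuity of efficient points and solutions

We return to families satisfying (A1) and (A2), and put

$$\Delta(u,v)=L_cL_f\|u-v\|+e(E(u),E(v)).$$

The first lemma turns two-point estimates into integral ones. It is a weighted variant of a known principle for the pointwise inequalities of Hajłasz (1996); compare Ambrosio, Gigli and Savaré (2005, Section 1.2). We include a proof because we need it without loss in the constant.

**LEMMA 1** *Let $G\subset[0,T]$ have full measure. Let $g:G\to[0,\infty)$ and $w:G\to(0,\infty)$ be measurable, with $w$ and $gw$ integrable.*

(i) *Let $c\ge0$, and let $D:G\times G\to[0,\infty]$ satisfy the triangle inequality and*

$$D(s,t)\le c(t-s)+\max\{g(s),g(t)\}\int_s^tw\quad\text{for } s<t\text{ in }G.$$

*Then $D(s,t)\le\int_s^t(c+gw)$ for $s<t$ in $G$.*

(ii) *There are sequences $s_k\to0$ and $t_k\to T$ in $G$ such that $g(s_k)\int_0^{s_k}w\to0$ and $g(t_k)\int_{t_k}^Tw\to0$.*

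*Proof.* (i) Fix $s<t$ in $G$ and $N>\max\{g(s),g(t)\}$. Divide $(s,t)$ into $k$ equal open cells $J$ and put $m_J=\inf_{J\cap G}g$. In each cell with $m_J<N$, select a point of $G$ at which $g<\min\{N,m_J+1/k\}$. These points, together with $s$ and $t$, form a partition of $[s,t]$. On each interval $[\xi',\xi'')$ of this partition let $g_k=\max\{g(\xi'),g(\xi'')\}$. Then

$$g_k\le N,\qquad D(s,t)\le\int_s^t(c+g_kw).$$

Let $\xi\in G\cap(s,t)$ be a Lebesgue point of $\min\{g,N\}$. We show that $\limsup_kg_k(\xi)\le g(\xi)$. This is clear if $g(\xi)\ge N$.

Otherwise, consider the cells contained in $[\xi-2(t-s)/k,\ \xi+2(t-s)/k]$. The means of $\min\{g,N\}$ over them tend to $g(\xi)<N$. For large $k$, each of them therefore contains a selected point, at which $g\le g(\xi)+o(1)$. One of these cells lies to the left of $\xi$ and one to the right. So both ends of the partition interval containing $\xi$ are among these selected points, which gives the claimed inequality. Fatou's lemma, applied to $(N-g_k)w$, completes the proof.

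(ii) For large $k$, choose $s_k\in G\cap(0,1/k)$ at which $g$ does not exceed its $w$-weighted mean over $(0,1/k)$. Then $g(s_k)\int_0^{s_k}w\le\int_0^{1/k}gw\to0$. The other endpoint is symmetric. ■

The second lemma handles limit parameters at which no sharpness is available.

**LEMMA 2** *Let $v_k\to v$ in $\Omega$, let $A(v)$ be complete, and let $e(E(v_k),E(v))\to0$. Then*

$$e(\hat S(v_0),\hat S(v))\le\sum_{k\ge0}e(\hat S(v_k),\hat S(v_{k+1})).$$

*Proof.* Assume that the sum is finite, and fix $x_0\in\hat S(v_0)$ and $\varepsilon>0$. Choose inductively $x_{k+1}\in\hat S(v_{k+1})$ with

$$\|x_{k+1}-x_k\|\le e(\hat S(v_k),\hat S(v_{k+1}))+2^{-k-1}\varepsilon.$$

This sequence is Cauchy, and $d(x_k,A(v))\to0$ by (A1). Hence it converges to some $x\in A(v)$. Since $d(f(x_k),E(v))\le e(E(v_k),E(v))\to0$, we get $x\in\hat S(v)$. The distance $\|x-x_0\|$ is at most the sum plus $\varepsilon$. ■

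In Theorems 1–3, $I=[u,v]$ is a segment contained in $\Omega$, equipped with arc-length measure. In their proofs we identify $I$ with $[0,T]$, where $T=\|u-v\|>0$ and $u$ corresponds to 0.

**THEOREM 1** *Assume (A1), (A2) and*

(i) *$E(t)$ is nearly strict with constant $\lambda(t)$ for almost every $t\in I$, where $\lambda$ is integrable,*

(ii) *$E(u)$ is regular.*

*Then*

$$e(E(u),E(v))\le L_cL_f\int_I(1+2\lambda).$$

*Proof.* Let $G$ be a set of full measure on which the property in (i) holds, and let $g=L_cL_f(1+2\lambda)$. By Proposition 3(i),

$$e(E(s),E(t))\le g(s)|s-t|\quad\text{for } s\in G,\ t\in[0,T]. \tag{5}$$

Lemma 1(i), with $c=0$ and $w=1$, gives $h(E(s),E(t))\le\int_0^Tg$ for $s,t\in G$. By Lemma 1(ii) and (5), $e(E(t_k),E(T))\to0$ for a suitable sequence in $G$. Therefore $e(E(s),E(T))\le\int_0^Tg$ for all $s\in G$.

For $\alpha\in E(0)$, regularity and Proposition 3(i) give $d(\alpha,E(s))\to0$ as $s\to0$. It remains to let $s\to0$ within $G$ in

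$$d(\alpha,E(T))\le d(\alpha,E(s))+e(E(s),E(T)).\qquad■$$

We now prove the main result. Combining parts (i) and (ii) of Proposition 3 directly would produce the product $\lambda(s)\sigma(t)$ at two different parameters. To avoid this, we first integrate the motion of $E$ and then use the resulting bound as the weight in Lemma 1.

**THEOREM 2** *In addition to the assumptions of Theorem 1, suppose that*

(iii) *$\hat S(t)$ is weak sharp with constant $\sigma(t)$ for almost every $t\in I$, where $\sigma(1+\lambda)$ is integrable,*

(iv) *$A(v)$ is complete, or $\hat S(v)$ is weak sharp with some constant.*

*Then*

$$e(\hat S(u),\hat S(v))\le L_c\int_I\big(1+2L_f\sigma(1+\lambda)\big).$$

*If (ii) and (iv) hold at both endpoints, in particular if $A(u)$ and $A(v)$ are compact, then (3) holds.*

*Proof.* Let $G$ be a set of full measure on which the properties in (i) and (iii) hold, and let $w=2L_cL_f(1+\lambda)$. For $s\in G\cup\{0\}$ the set $E(s)$ is regular. Theorem 1, applied to subsegments in either direction, yields

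$$\Delta(s,t)\le\Big|\int_s^tw\Big|\quad\text{for } s\in G\cup\{0\},\ t\in[0,T]. \tag{6}$$

By Proposition 3(ii),

$$e(\hat S(s),\hat S(t))\le L_c|t-s|+\sigma(t)\Big|\int_s^tw\Big|\quad\text{for } s\in G\cup\{0\},\ t\in G. \tag{7}$$

Lemma 1(i), with $g=\sigma$ and $c=L_c$, now gives

$$h(\hat S(s),\hat S(t))\le\int_s^t(L_c+\sigma w)\quad\text{for } s<t\text{ in }G. \tag{8}$$

By Lemma 1(ii) and (7), there are $s_k\to0$ in $G$ with $e(\hat S(0),\hat S(s_k))\to0$. Hence

$$e(\hat S(0),\hat S(t))\le\int_0^t(L_c+\sigma w)\quad\text{for } t\in G.$$

Take a strictly increasing sequence $t_k\to T$ in $G$. It suffices to show that $e(\hat S(t_k),\hat S(T))\to0$. If $\hat S(T)$ is weak sharp, this follows from (6) and Proposition 3(ii). If $A(T)$ is complete, then by (6) Lemma 2 applies to each tail of $(t_k)$. Together with (8) it gives

$$e(\hat S(t_k),\hat S(T))\le\int_{t_k}^T(L_c+\sigma w)\to0.$$

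For the last assertion, exchange $u$ and $v$ and use Proposition 2(i). ■

With the constant from (1), the estimate holds for the solution sets themselves.

**THEOREM 3** *Assume (A1), (A2) and*

(i) *$(VOP)_t$ is uniformly sharp with constant $\tau(t)>0$ for almost every $t\in I$, where $\tau^{-2}$ is integrable,*

(ii) *at each endpoint of $I$, the feasible set is compact or the problem is uniformly sharp with some constant.*

*Then*

$$h(S(u),S(v))\le L_c\int_I\Big(1+\frac{2L_f}{\tau}+\frac{2L_f^2}{\tau^2}\Big). \tag{9}$$

*If, in addition, $Y$ is an inner product space, then*

$$h(S(u),S(v))\le L_c\int_I\Big(1+\frac{2L_f^2}{\tau^2}\Big). \tag{10}$$

*Proof.* By Propositions 1 and 2(i), Theorem 2 applies in both directions with $\lambda=L_f/\tau$ and $\sigma=1/\tau$. This proves (9) for $\hat S$. We keep the notation of the preceding proof, with $G$ chosen so that the property in (i) holds on it.

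Let $x\in\hat S(0)$ and $y\in f(A(0))\cap(f(x)-\mathcal K)$. By Proposition 3(iii) and (6),

$$\|y-f(x)\|\le(1+\lambda(t))\int_0^tw\quad\text{for } t\in G.$$

Since $(1+\lambda)w$ is integrable, Lemma 1(ii) forces $y=f(x)$. Thus $\hat S(0)=S(0)$. In the same way $\hat S(T)=S(T)$, and (9) follows.

Now let $Y$ be an inner product space. Fix $s,t\in G$, $\delta>L_c|s-t|$ and $x\in S(s)$, and put $\Lambda=\max\{\lambda(s),\lambda(t)\}$. By (A1) and (A2) there are $z\in A(t)$, $\bar z\in S(t)$ and $x'\in A(s)$ such that

$$\|z-x\|<\delta,\qquad k:=f(z)-f(\bar z)\in\mathcal K,\qquad\|x'-\bar z\|<\delta.$$

The vector $y=f(x')-f(x)$ satisfies $\|y+k\|\le2L_f\delta$ and, by (4), $\|y\|\le\Lambda\rho(y)$.

We claim that $\|k\|\le\Lambda\|y+k\|$. We may assume $k\ne0$. Then (4), applied to $(VOP)_t$, gives $\Lambda\ge1$, which settles the case $y=0$. If $y\neq0$, then

$$\|y+k\|=\Big\|\frac{\|k\|}{\|y\|}y+\frac{\|y\|}{\|k\|}k\Big\|\ge\frac{\|k\|}{\|y\|}\rho(y)\ge\frac{\|k\|}{\Lambda},$$

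where the equality is checked by expanding squares. This proves the claim.

By (1), $d(z,S(t))\le\|k\|/\tau(t)\le2\Lambda^2\delta$. Letting $\delta\downarrow L_c|s-t|$ and using symmetry, we obtain

$$h(S(s),S(t))\le L_c(1+2\Lambda^2)|s-t|.$$

Lemma 1(i), with $c=L_c$, $w=1$ and $g=2L_c\lambda^2$, proves (10) between any two points $s<t$ of $G$. Estimate (9) on $[0,s]$ and $[t,T]$ allows us to let $s\to0$ and $t\to T$. ■

For constant $\tau$, estimate (9) is (2). The next theorem admits arbitrary exponents, and the parameters at which sharpness is assumed may form a null set.

**THEOREM 4** *Assume (A1) and (A2). Let every $A(u)$ be complete and every $E(u)$ regular, as is the case for compact feasible sets. Let $p,q\in(0,1]$, $a,b\ge0$ and $M>0$ satisfy*

$$\theta:=p-a>0,\qquad\omega:=q\theta-b>0.$$

*Suppose that for each $u\in\Omega$ and $\delta\in(0,1]$ there are $u',u''\in\Omega$, at distance at most $\delta$ from $u$, such that*

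(i) *$E(u')$ is nearly strict with constant $M\delta^{-a}$ and exponent $p$,*

(ii) *$\hat S(u'')$ is weak sharp with constant $M\delta^{-b}$ and exponent $q$.*

*Then there is $C>0$ such that, for $u,v\in\Omega$ with $\|u-v\|\le1/2$,*

$$h(E(u),E(v))\le C\|u-v\|^\theta,\qquad h(\hat S(u),\hat S(v))\le C\|u-v\|^\omega.$$

*Proof.* We use the standard dyadic chaining argument. The constants $C$ depend only on $L_c,L_f,M,p,q,a,b$. Let $0<\delta=\|u-v\|\le1$ and $\delta_k=2^{-k}\delta$.

For $k\ge0$ let $u_k$ be given by (i) for the pair $(u,\delta_k)$, and put $u_{-1}=v$. Then $\|u_k-u_{k-1}\|\le3\delta_k$, and Proposition 3(i) gives

$$e(E(u_k),E(u_{k-1}))\le3L_cL_f\delta_k+M\delta_k^{-a}(6L_cL_f\delta_k)^p\le C\delta_k^\theta.$$

Summing, we get $e(E(u_k),E(v))\le C\delta^\theta$ for all $k$. By regularity, $d(\alpha,E(u_k))\to0$ for each $\alpha\in E(u)$. Together with symmetry, this proves the first estimate whenever $\|u-v\|\le1$.

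Now let $\delta\le1/2$. Let $v_k$ be given by (ii) for $(v,\delta_k)$, and put $v_{-1}=u$. Since $\|v_k-v_{k-1}\|\le\min\{3\delta_k,1\}$, the first estimate and Proposition 3(ii) give

$$e(\hat S(v_{k-1}),\hat S(v_k))\le3L_c\delta_k+M\delta_k^{-b}(C\delta_k^\theta)^q\le C\delta_k^\omega.$$

Also $e(E(v_k),E(v))\to0$. Lemma 2 yields $e(\hat S(u),\hat S(v))\le C\delta^\omega$, and symmetry finishes the proof. ■

**COROLLARY 1** *Let $\Omega$ be a ball in $R^n$, and let the sets $A(u)$ be compact and satisfy (A1). Suppose that $(VOP)_u$ is uniformly sharp with constant $\tau(u)$ for almost every $u$, and that $1/\tau\in L^\gamma(\Omega)$ with $2n<\gamma<\infty$. Then $S$ is Hölder on $\Omega$, in the Hausdorff distance, with exponent $1-2n/\gamma$.*

*Proof.* Put $a=n/\gamma<1/2$. For $u\in\Omega$ and $\delta\le1$, the part of $\Omega$ within distance $\delta$ of $u$ has measure at least $c\delta^n$, where $c>0$ depends only on $\Omega$. It therefore contains a uniformly sharp parameter $u'$ with $1/\tau(u')\le C\delta^{-a}$. By Propositions 1 and 2(i), Theorem 4 applies with $p=q=1$ and $b=a$.

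Moreover, $(1+L_f/\tau(u'))\Delta(u,u')\le C\delta^{1-2a}\to0$ as $\delta\to0$. Thus $\hat S(u)=S(u)$ by Proposition 3(iii). Subdividing segments extends the estimate to the whole ball. ■

**COROLLARY 2** *Let $\Omega$ be open in a Banach space, and assume (A1) and (A2). Suppose that every $A(u)$ is complete, every $E(u)$ is nearly strict and every $\hat S(u)$ is weak sharp, with constants depending arbitrarily on $u$. Then $E$ and $\hat S$ are locally Lipschitz on a dense open subset of $\Omega$.*

*Proof.* Let $V\subset\Omega$ be nonempty and open. Let $V_N$ consist of the points of $V$ at which both conditions hold with constant $N$. By Baire's theorem, some $V_N$, $N=1,2,\dots$, is dense in an open ball $V'\subset V$ of diameter at most $1/2$. Apply Theorem 4 on $V'$ with $p=q=1$ and $a=b=0$. ■

Corollary 2 applies to every family of problems as in Proposition 2(ii) that satisfies (A1) on such a set $\Omega$. No bound on the number of polytopes is required.

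## 4. Optimality of the estimates

In both examples $X=R^3$, $Y=R^2$ and $\mathcal K=R^2_+$. For the norms used below, $\rho(y)=\|y^+\|$, where $y^+$ is the componentwise positive part.

**EXAMPLE 2** (the constants) Give $Y$ the maximum norm or the Euclidean norm. Let $f(x)=(x_1,x_2)$ and $\|x\|=\max\{\|f(x)\|,|x_3|\}$. Fix $\mu,\sigma\ge1$ and a unit vector $(c_1,c_2)\in\mathcal K$, and put $\lambda=\|(1,\mu)\|$. For $u\in R$ define $A(u)$ by

$$x_2\ge-c_2u,\qquad x_1+\mu x_2\ge(c_1+\mu c_2)u,\qquad\sigma x_1+x_3\ge-(1+\sigma c_1)u.$$

Since $A(u)+|u-v|(c_1,c_2,1)\subset A(v)$, we may take $L_c=L_f=1$. The image $f(A(u))$ is described by the first two inequalities. Hence (DP) holds and

$$E(u)=\{y:\ y_1+\mu y_2=(c_1+\mu c_2)u,\ \ y_2\ge-c_2u\}.$$

This set is closed, so $\hat S(u)=S(u)$.

Let $x\in A(u)$, $\alpha\in E(u)$ and $z=f(x)-\alpha$. Then $z_1+\mu z_2\ge0$. If one coordinate of $z$ is negative, its modulus is therefore at most $\mu$ times the other coordinate. Thus $\|z\|\le\lambda\rho(z)$. The point $(\alpha_1,\alpha_2,x_3+\sigma z_1^+)$ belongs to $S_\alpha(u)$, whence

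$$d(x,S_\alpha(u))\le\max\{\|z\|,\sigma\rho(z)\}.$$

So $E(u)$ is nearly strict with constant $\lambda$, and $\hat S(u)$ is weak sharp with constant $\sigma$. If $\sigma=\lambda$, then (1) holds with $\tau=1/\lambda$. On the other hand,

$$\max_{y\in E(u)}y_1=(c_1+2\mu c_2)u,\qquad\min_{x\in S(u)}x_3=-\big(1+2\sigma(c_1+\mu c_2)\big)u.$$

For the maximum norm take $c_1=c_2=1$. Then $\lambda=\mu$ and, for $u>v$,

$$e(E(u),E(v))\ge(1+2\lambda)(u-v),\qquad e(S(u),S(v))\ge\big(1+2\sigma(1+\lambda)\big)(u-v).$$

Equality therefore holds in Theorems 1 and 2 for all constant $\lambda,\sigma\ge1$. Taking $\sigma=\lambda$ and rescaling $f$ and $u$, we see that (2) and (9) are attained for all $L_c$, $L_f$ and constant $\tau\le L_f$.

For the Euclidean norm take $(c_1,c_2)=(1,\mu)/\lambda$ and $\sigma=\lambda$. Then $h(S(u),S(v))\ge(1+2\lambda^2)|u-v|$. Hence (10) is attained for every constant $\tau\le L_f/\sqrt2$.

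**EXAMPLE 3** (the exponents) Use maximum norms on $X$ and $Y$. Let $f(x)=(-x_1,x_2)$, and let $\Omega$ be the closed unit ball of $R^n$. Take $p,q,a,b$ as in Theorem 4, but allow $\omega=0$. Put $m=1/\theta\ge1$ and $\nu=\omega/\theta\in[0,q]$. Let $\psi(0)=0$ and $\psi(s)=s^\nu$ for $s>0$. The sets

$$A(u)=\{x\in[0,1]^3:\ x_2\ge\max\{x_1^m,\|u\|\},\ \ x_3\ge\psi(x_1)\}$$

are compact, and $L_c=L_f=1$. We have $E(u)=\{(-s,s^m):\|u\|^\theta\le s\le1\}$ and $\hat S(u)=S(u)$. Since $0\in S(0)$,

$$h(E(0),E(u))\ge\|u\|^\theta,\qquad h(S(0),S(u))\ge\|u\|^\omega\quad\text{for } u\ne0. \tag{11}$$

To verify the assumptions, let $u\ne0$, $\alpha=(-s,s^m)\in E(u)$ and $x\in A(u)$. Put

$$\varrho=\rho(f(x)-\alpha)=\max\{0,\ s-x_1,\ x_2-s^m\}\le1.$$

If $x_1>s$, then

$$\varrho\ge x_1^m-s^m\ge x_1^{m-1}(x_1-s)\ge s^{m-1/p}(x_1-s)^{1/p},$$

so $x_1-s\le s^{1-mp}\varrho^p\le\|u\|^{-a}\varrho^p$. In all cases $s-x_1\le\varrho$, $x_2-s^m\le\varrho$ and $s^m-x_2\le s^m-x_1^m\le m\varrho$. Consequently

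$$\|f(x)-\alpha\|\le m\|u\|^{-a}\varrho^p. \tag{12}$$

If $x_1\ge s$, then $\psi(s)\le x_3$. If $x_1<s$, then $\psi(x_1)\ge s^{\nu-1}x_1$, and so

$$\psi(s)-x_3\le s^\nu\,\frac{s-x_1}{s}\le s^{\nu-q}\varrho^q\le\|u\|^{-b}\varrho^q.$$

Using the point $(s,s^m,\max\{x_3,\psi(s)\})\in S_\alpha(u)$ and the bound $\|f(x)-\alpha\|\le1$, we obtain

$$d(x,S_\alpha(u))\le\max\{\|f(x)-\alpha\|,\ \|u\|^{-b}\varrho^q\}\le\|u\|^{-b}\|f(x)-\alpha\|^q. \tag{13}$$

For $\delta\le1$, each point of $\Omega$ lies within distance $\delta$ of a point of $\Omega$ of norm at least $\delta$. By (12) and (13), conditions (i) and (ii) of Theorem 4 hold with $M=m$. In view of (11), neither exponent in that theorem can be increased, and continuity of $S$ can fail when $\omega=0$.

Finally, take $p=q=1$ and $a=b\le1/2$, so that $m\le2$ and $\omega=1-2a$. By (12) and the first inequality in (13), $(VOP)_u$ is uniformly sharp for $u\neq0$ with $\tau(u)=\|u\|^a/2$.

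For $n=1$ and $a=1/2$, the function $\tau^{-\gamma}$ is integrable for every $\gamma<2$, yet $h(S(0),S(u))\ge1$ for $u\ne0$. Hence the integrability exponent 2 in Theorem 3 cannot be lowered, even if only continuity of $S$ is required.

For general $n$, we have $1/\tau\in L^\gamma(\Omega)$ whenever $a<n/\gamma$. Thus the Hölder exponent in Corollary 1 is optimal, and continuity can fail for every $\gamma<2n$. The borderline case $\gamma=2n$ with $n\ge2$ is not settled here.
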